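# Over-Relaxation Using Stochastic Computation Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

When the costs of a stochastic computation graph are negative, its surrogate loss is an upper bound, and minimizing that bound cannot increase the expected loss. We ask how far past the minimizer one can safely step. For tabular nodes, a step $\eta$ times as long multiplies each probability by the $\eta$-th power of its expected downstream reward. If each cost has at most $k$ trainable ancestors, we find two sharp thresholds. The loss never increases as long as $(k-1)\eta(\eta-1)\le1$, which for $k=2$ means that $\eta$ is at most the golden ratio. The iterates still approach the fixed points up to $\eta=k/(k-1)$, and beyond this they can cycle. The first result extends the Baum–Eagon inequality to the best possible exponent in every degree. We also find the monotonicity threshold for teams of agents with perfect recall, and show that every graph either tolerates all exponents or tolerates none above the golden ratio.

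## 1 Introduction

Schulman, Heess, Weber and Abbeel [1] showed how to obtain an unbiased gradient estimator for a stochastic computation graph by differentiating a surrogate loss. They also observed that the surrogate bounds the true loss from above, provided the costs are negative and depend on the parameters only through stochastic nodes. Every such graph therefore has a majorization-minimization (MM) algorithm, which needs no step size.

MM steps are often short, and a common remedy is *over-relaxation*: multiply the step by some $\eta>1$. Existing analyses give local convergence for $\eta<2$, or obtain global guarantees by adapting the step (Section 6). The graph plays no part in them. Yet it clearly matters, since in a Markov decision process (MDP) a step of any length improves the policy. This suggests a question: **how much over-relaxation does the structure of a graph permit, whatever the costs may be?**

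We study this question for nodes parameterized by probability tables. Our contributions are as follows:

- We find the largest exponent that never increases the loss when each cost has at most $k$ trainable ancestors. Past it, one step can destroy nearly all of the expected reward.
- We find the exact range of exponents for which the iterates approach the fixed points. It is strictly larger, and the proof uses a Lyapunov function other than the loss.
- We find the monotonicity threshold for $m$ agents who each make $T$ moves and remember their own past.
- We show that a d-separation test decides whether a graph tolerates every exponent. If it fails the test, its threshold is at most the golden ratio.

The first two thresholds are:

| trainable ancestors per cost | 2 | 3 | 4 | 10 |
|---|---|---|---|---|
| monotone up to | 1.618 | 1.366 | 1.264 | 1.101 |
| convergent up to | 2 (excluded) | 1.5 | 1.333 | 1.111 |

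The practical consequence is that the MM step can always be lengthened, by a factor that can be read from the graph, with no line search.

## 2 Preliminaries

### 2.1 The Update for a Single Random Variable

Let $p$ be a distribution on a finite set, and let $Q\ge0$ be a reward. For $\eta>0$, define

$$p'(a)=p(a)\,r(a),\qquad r(a)=\Big(\frac{Q(a)}{z}\Big)^{\eta},\qquad z=\Big(\sum_b p(b)Q(b)^\eta\Big)^{1/\eta}.\tag{1}$$

If $z=0$, we leave $p$ unchanged. At $\eta=1$ this maximizes $\sum_a p(a)Q(a)\log p'(a)$. In general it moves the logits of $p$ exactly $\eta$ times as far.

Our analysis replaces the logarithm by the function

$$\varphi_\eta(r)=(r-1)\,r^{-1/\eta},\qquad r>0.$$

This function is nondecreasing in $\eta$ and is at most $r-1$. Since $Q=z\,r^{1/\eta}$, for every $\zeta\ge\eta$ we have

$$\sum_{a:\,Q(a)>0}p(a)Q(a)\,\varphi_\zeta(r(a))\;\ge\;z\sum_{a:\,Q(a)>0}p(a)\,(r(a)-1)\;\ge\;0.\tag{2}$$

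**Nomenclature.** The case $\eta=1$ is known as the Baum–Eagon transformation [2], the discrete replicator map, and reward-weighted regression [3, 4].

### 2.2 Stochastic Computation Graphs

We use the graphs of [1], with finite-valued nodes and with each parameter absorbed into the node that it controls.

> **Definition 1.** A *graph* is a finite directed acyclic graph whose nodes are of three kinds.
> 1. A *trainable* node $v$ is drawn from its own table $p_v(a\mid s)$, where $s$ is the value of its parents.
> 2. A *fixed* node has a conditional distribution that is not trained. It may be deterministic.
> 3. A *cost* node $c$ has no children and is a nonpositive function of its parents. We call $R_c=-c$ its reward.
>
> A *model* on the graph is a choice of value sets, tables, fixed distributions and rewards. Tables may contain zeros.

We write $v\prec w$ if $v$ is an ancestor of $w$. Define

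$$J(p)=\mathbb E\Big[\sum_cR_c\Big],\qquad \hat Q_v=\sum_{c\succ v}R_c,\qquad Q_v(s,a)=\mathbb E\big[\hat Q_v\mid \mathrm{parents}_v=s,\ v=a\big].$$

The expected loss is $-J$. The *update* applies (1), with reward $Q_v(s,\cdot)$, to all rows $p_v(\cdot\mid s)$ simultaneously. Rows reached with probability zero are left unchanged.

An exponent is *monotone* for a graph if $J(p')\ge J(p)$ in every model. It is *convergent* if, in every model, each limit point of the iterates is a fixed point.

Suppose each cost has at most $k$ trainable ancestors. Summing over the ancestors of each cost expresses $J$ as a polynomial in the table entries, with nonnegative coefficients and degree at most $k$. Its derivative with respect to $p_v(a\mid s)$ is $\Pr(s)\,Q_v(s,a)$. The update is thus a special case of

$$x'_a=\frac{x_a\,(\partial_aP(x))^\eta}{\sum_{b\in\rho}x_b\,(\partial_bP(x))^\eta},\qquad a\in\rho.\tag{3}$$

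Here $P$ is a polynomial with nonnegative coefficients, its variables are divided into *rows* $\rho$, and $x$ lies in the product $\Delta$ of the rows' probability simplices. A row with zero denominator is unchanged. We state our main results for (3), so that they also cover nodes that share a table.

### 2.3 Simple Examples

Let $G_k$ consist of $k$ trainable nodes without parents and one cost that depends on all of them.

More generally, let $G_{m,T}$ consist of $m$ agents with $T$ trainable nodes each. The parents of a node are the earlier nodes of the same agent, and a single cost depends on all $mT$ nodes. Thus $G_k=G_{k,1}$.

The graph $G_2$ already shows what can go wrong. Suppose a rare move of the first node pays very well, but only together with a move that is poor on average for the second node. A long step sends the first node to the rare move, while the second node abandons the poor one. The reward that attracted the first node is then gone.

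## 3 Main Results on Over-Relaxation

Throughout this section $k\ge2$, and $P$ has nonnegative coefficients and degree at most $k$.

### 3.1 Monotone Steps

Let $\eta_k$ be the positive root of $(k-1)\eta(\eta-1)=1$, that is,

$$\eta_k=\frac12\left(1+\sqrt{\frac{k+3}{k-1}}\right).$$

**Theorem 1.**

*(a) If $0<\eta\le\eta_k$, then $P(x')\ge P(x)$, with equality only if $x'=x$. In particular, $\eta$ is monotone for every graph in which each cost has at most $k$ trainable ancestors.*

*(b) If $\eta>\eta_k$, then for every $\varepsilon>0$ there is a model on $G_k$ with $J(p')<\varepsilon J(p)$.*

**Proof:** See Appendix A for (a) and Appendix B for (b).

The threshold does not depend on the number of nodes, the number of values they take, or the range of the rewards.

### 3.2 Surrogate Loss Functions

The upper bound in [1] comes from the inequality $\prod_ir_i\ge1+\sum_i\log r_i$. It holds for any number of factors, so by Theorem 1(b) it cannot justify any fixed $\eta>1$. We need an inequality that takes the number of factors into account. The following version also allows for memory, which we use in Section 4.

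For $m\ge2$ and $T\ge1$, let $\eta_{m,T}>1$ be the root of

$$(m-1)\,\eta\,(\eta^T-1)=1.$$

Note that $\eta_{k,1}=\eta_k$.

**Lemma 1.** *Let $\zeta=\eta_{m,T}$. For positive numbers $r_{it}$, with $i\le m$ and $t\le T$,*

$$\prod_{i,t}r_{it}\;\ge\;1+\sum_{i,t}\Big(\prod_{\tau<t}r_{i\tau}\Big)^{1-1/\zeta}\varphi_\zeta(r_{it}).\tag{4}$$

*Equality holds only if all the $r_{it}$ equal 1.*

**Proof:** See Appendix A.

Taking $T=1$, multiplying by $R_c$ and taking expectations gives a new surrogate.

**Corollary 1.** *If each cost has at most $k$ trainable ancestors, then for all positive tables $p$ and $q$,*

$$-J(q)\le-J(p)-\sum_v\mathbb E_p\Big[\hat Q_v\;\varphi_{\eta_k}\Big(\frac{q_v(v\mid\mathrm{parents}_v)}{p_v(v\mid\mathrm{parents}_v)}\Big)\Big].$$

The bound of [1] has $\log$ in place of $\varphi_{\eta_k}$. The two bounds have the same value and gradient at $q=p$. The new one is looser for ratios close to 1 and tighter for very large ratios. By (2), the over-relaxed update never increases it.

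### 3.3 Convergence

Past $\eta_k$ the loss can rise, but another quantity continues to improve. For $x,y\in\Delta$, set

$$(x*y)_a=x_a^{1-1/k}\,y_a^{1/k},\qquad N(x)=\max_{y\in\Delta}P(x*y).$$

Taking $y=x$ and using the AM–GM inequality gives $P(x)\le N(x)\le\max_\Delta P$. On $G_2$, $N$ is the largest singular value of the matrix with entries $\sqrt{p_1(a)}\,R(a,b)\sqrt{p_2(b)}$.

**Theorem 2.**

*(a) Suppose $0<\eta\le k/(k-1)$ and $\eta<2$. Along the iterates $x^t$ of (3), $N(x^t)$ is nondecreasing, every limit point is a fixed point, and $P(x^t)$ converges to $\sup_tP(x^t)$.*

*(b) For every other $\eta>0$, some model on $G_k$ has a periodic orbit that is not a fixed point.*

**Proof:** See Appendix A for (a) and Appendix B for (b).

Between the two thresholds, then, any reward that is lost is recovered in the limit. Part (b) shows that the familiar local bound $\eta<2$ fails to ensure global convergence as soon as three nodes share a cost.

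## 4 Using What the Nodes Observe

Counting ancestors ignores the information available to each node. This information can raise the monotonicity threshold in two ways.

The first is memory. Call a sequence of trainable nodes an *agent with perfect recall* if the parents of each node include every earlier node of the sequence, together with all of that node's parents.

**Theorem 3.** *Suppose the trainable nodes can be partitioned into at most $m$ agents with perfect recall, each having at most $T$ nodes. Then every $\eta\le\eta_{m,T}$ is monotone. If $\eta>\eta_{m,T}$, then for every $\varepsilon>0$ some model on $G_{m,T}$ has $J(p')<\varepsilon J(p)$.*

**Proof:** See Appendices A and B.

For two agents the threshold solves $\eta^{T+1}=\eta+1$. It is the golden ratio for one move each, and the plastic number $1.3247\ldots$ for two moves each.

The second is conditional independence. We use the relevance relation of Koller and Milch [5]. Let $u\ne v$ be trainable, and give $u$ a new parent $\hat u$. We say that $v$ *relies on* $u$ if $\hat u$ is d-connected to some cost $c\succ v$, given $v$ and its parents. The strongly connected components of this relation are called *classes*. The graph is *soluble* [6] if each class is a single node.

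**Theorem 4.**

*(a) If $\eta$ is monotone for each class when all other nodes are treated as fixed, then it is monotone for the whole graph.*

*(b) If the graph is soluble, every $\eta>0$ is monotone.*

*(c) If it is not soluble, no $\eta>(1+\sqrt5)/2$ is monotone and no $\eta\ge2$ is convergent.*

**Proof:** See Appendix A for (a) and (b), and Appendix B for (c).

Part (b) is the known policy improvement property of soluble graphs. Part (c) shows that no graph has a finite monotonicity threshold above the golden ratio.

## 5 Algorithms

Theorems 1 and 4 give a procedure whose exponent is computed once, from the graph alone.

> **Algorithm 1: Over-Relaxed MM**
> 1. Find the classes by d-separation tests.
> 2. Let $k$ be the largest number of ancestors that any one cost has in any one class.
> 3. If $k\le1$, choose any $\eta>0$. Otherwise set $\eta=\eta_k$.
> 4. Repeatedly compute the values $Q_v$ and apply (1) to every row.

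With exact values $Q_v$, the loss never increases.

With samples drawn from $p$, consider the importance sampling estimate of $J(q)$, namely the sample mean of $\sum_cR_c\prod_{v\prec c}q_v/p_v$. This is again a polynomial in $q$ with nonnegative coefficients, and its gradient at $q=p$ is the estimator of [1]. Theorem 1 applies to it, with $k$ counting all trainable ancestors of a cost. The guarantee then concerns the estimate, and not $J$ itself.

## 6 Related Work

Baum and Eagon [2] proved Theorem 1(a) for $\eta=1$ in all degrees. The quadratic case goes back to work in population genetics [7, 8]. Palaiopanos, Panageas and Piliouras [9] used the inequality to analyze multiplicative weights in congestion games, and showed that an exponential variant can cycle. In reinforcement learning, the update with $\eta=1$ appears in Dayan and Hinton [3]. Štrupl et al. [4] proved that it converges to an optimal policy in MDPs.

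Iusem [10] studied the exponentiated EM update for emission tomography. He proved global convergence for exponents up to one, and local convergence in the over-relaxed case. Bauer, Koller and Singer [11] and Salakhutdinov and Roweis [12] analyzed over-relaxation near a fixed point. The latter also gave an adaptive scheme that checks the objective. Yu [13] designed over-relaxed EM steps that remain monotone by modifying the M-step. To our knowledge, no earlier work gives a global guarantee for (3) with a fixed exponent above one that depends only on the degree.

Several of our tools are borrowed. Lemma 1 ends with the classical inequality for convex functions and doubly stochastic matrices [14]. Inequality (7) below is of the type introduced by Friedland and Karlin [15] and extended to tensors by Friedland and Gaubert [16]. The decomposition into classes comes from [5, 6]. Masking a signal along a d-connecting path is a standard device in work on influence diagrams; see [17] and its references.

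## 7 Conclusion

The MM step of a tabular stochastic computation graph can always be lengthened. We have determined by how much, in terms of the number of trainable ancestors of a cost, both for monotonicity and for convergence. Memory and conditional independence can extend the monotone range further.

Our thresholds are exact for the families of graphs considered, but we have no formula for the threshold of every individual graph. As with ordinary MM, a fixed point need not be a global optimum, and we have not shown that the iterates have a single limit point.

## A Proofs

### Lemma 1

Put $\alpha=1/\zeta$ and $\beta=1-\alpha$. In the variables $y_{it}=\log r_{it}$, define the linear forms

$$S=\sum_{i,t}y_{it},\qquad U_{it}=\beta\sum_{\tau\le t}y_{i\tau},\qquad V_{it}=U_{it}-y_{it},$$

with $U_{i0}=0$. Then (4) reads

$$e^0+\sum_{i,t}e^{U_{it}}\le e^S+\sum_{i,t}e^{V_{it}}.$$

We show that each form on the left is a convex combination of the forms on the right. Direct substitution gives

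$$U_{i,t-1}=\alpha U_{it}+\beta V_{it}.\tag{5}$$

Iterating, $0=\alpha^TU_{iT}+(1-\alpha^T)\bar V_i$, where $\bar V_i$ is a convex combination of $V_{i1},\dots,V_{iT}$ with positive weights. Hence $U_{iT}=-(\zeta^T-1)\bar V_i$. Since $\sum_jU_{jT}=\beta S$,

$$U_{iT}=\beta S+(\zeta^T-1)\sum_{j\ne i}\bar V_j.$$

The coefficients sum to $\beta+(m-1)(\zeta^T-1)=\beta+\alpha=1$, by the definition of $\zeta$. By (5), every $U_{it}$ is now a convex combination of $S$ and the $V$'s. So is $0=U_{10}$, and all of its weights are positive. We obtain a square row-stochastic matrix $D$ with $(0,U)=D\,(S,V)$.

We claim that $D$ is doubly stochastic. The $V$'s are triangular in $y$, and hence linearly independent. The linear relations among $(S,V)$ therefore form a one-dimensional space. It is spanned by the row of $D$ that represents $0$, whose entries sum to one. So a relation whose coefficients sum to zero must be trivial.

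Now $0+\sum U_{it}=S+\sum V_{it}$. Thus the column sums of $D$, each reduced by one, form a relation. Its coefficients sum to zero because $D$ is square and row-stochastic. This proves the claim.

Apply Jensen's inequality for the exponential to each row of $D$, and add the results. This gives (4). Equality in the row representing $0$ forces $S$ and all $V_{it}$ to vanish, so $y=0$. ∎

### Theorem 1(a)

For a term $\sigma$ of $P$, let $w_\sigma$ be its value at $x$, including its coefficient, and let $\sigma_a$ be the exponent of $x_a$. Then

$$\sum_\sigma w_\sigma\sigma_a=x_a\,\partial_aP.$$

If $w_\sigma>0$, the ratio $r_a=x_a'/x_a$ is positive for every variable of $\sigma$. Apply Lemma 1 with $m=k$ and $T=1$ to these ratios, counted with multiplicity and padded with ones. This gives

$$P(x')-P(x)\ge\sum_{\sigma:\,w_\sigma>0}w_\sigma\Big(\prod_ar_a^{\sigma_a}-1\Big)\ge\sum_{a:\,x_a\partial_aP>0}x_a\,\partial_aP\;\varphi_{\eta_k}(r_a).$$

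By (2), each row contributes a nonnegative amount to the last sum.

If equality holds, then $r_a=1$ whenever $x_a\partial_aP>0$. In a row with nonzero denominator these entries carry all the mass of $x'$, so $x'=x$. ∎

### Theorem 2(a)

Add a row with a single variable, always equal to one, and use it to make $P$ homogeneous of degree $k$. This changes neither the iteration nor $N$. If $P(x^0)=0$, then $x^0$ is fixed, so we assume $P(x^0)>0$.

Put $\kappa=k/(k-1)$, and for $q>0$ define

$$z_{\rho,q}=\Big(\sum_{a\in\rho}x_a(\partial_aP)^q\Big)^{1/q},\qquad Z_q=\frac1k\sum_\rho z_{\rho,q}.$$

Euler's identity gives $Z_1=P$. By the power mean inequality, $Z_q$ is nondecreasing in $q$. It is strictly increasing unless $\partial_aP$ is constant on the support of each row, which happens exactly at fixed points. At a fixed point, $Z_q=P$ for all $q$.

*Step 1: $Z_\kappa(x)\le N(x)$. If $k\ge3$, equality implies that $x$ is fixed.*

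Let $g_a=(\partial_aP/z_{\rho,\kappa})^{\kappa-1}$, with $g_a=1$ on rows where $z_{\rho,\kappa}=0$. On every row,

$$\sum_{a\in\rho} x_ag_a^k=1,\qquad\sum_{a\in\rho} x_ag_a\,\partial_aP=z_{\rho,\kappa}.$$

Put $h_a=\big((g_a^k+k-1)/k\big)^{1/k}$ and $y_a=x_ah_a^k$. Then $y\in\Delta$ and $(x*y)_a=x_ah_a$.

Consider a term with factors $a_1,\dots,a_k$. For $l\le k$, take the vector in $\mathbb R^k$ whose $l$-th coordinate is $g_{a_l}$ and whose other coordinates are 1. Hölder's inequality for these $k$ vectors gives

$$\prod_lh_{a_l}\ge\frac1k\sum_lg_{a_l}.$$

Multiplying by $w_\sigma$ and summing yields $N(x)\ge P(x*y)\ge Z_\kappa(x)$.

Equality requires the $k$ vectors to be proportional for every term with $w_\sigma>0$. If $k\ge3$, any two of them share a coordinate equal to 1, so they are equal. Hence $g_a=1$ whenever $x_a\partial_aP>0$. In a row with $z_{\rho,\kappa}>0$, the identity $\sum x_ag_a^k=1$ shows that these entries carry all the mass. So $x$ is fixed.

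*Step 2: if $N(x)>0$, then*

$$N(x')\ge N(x)\Big(\frac{N(x)}{Z_\eta(x)}\Big)^{(k-1)\eta}.\tag{6}$$

Write $N=N(x)$, and let $y$ attain the maximum. Let $\pi_\sigma$ be the value of the term $\sigma$ at $x*y$, divided by $N$, so that $\pi$ is a probability distribution. Put

$$n_a=\sum_\sigma\pi_\sigma\sigma_a,\qquad n_\rho=\sum_{a\in\rho}n_a.$$

Then $\sum_\rho n_\rho=k$. Below, sums run only over indices with positive $\pi_\sigma$, $n_a$ or $n_\rho$.

For any $\tilde y\in\Delta$, Jensen's inequality gives

$$\log\frac{P(x*\tilde y)}{N}\ge\frac1k\sum_an_a\log\frac{\tilde y_a}{y_a}.$$

The optimality of $y$ and Gibbs' inequality therefore force $y_a=n_a/n_\rho$ on rows with $n_\rho>0$.

Next, $w_\sigma=N\pi_\sigma e^{\ell_\sigma}$, where $\ell_\sigma=\frac1k\sum_b\sigma_b\log(x_b/y_b)$. By Jensen's inequality again,

$$n_a\log\frac{x_a\,\partial_aP}{Nn_a}\ge\sum_\sigma\pi_\sigma\sigma_a\ell_\sigma.$$

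Summed over $a$, the right side is $k\sum_\sigma\pi_\sigma\ell_\sigma=\sum_bn_b\log(x_b/y_b)$. Cancelling the terms $\log x_a$ and using $n_a/y_a=n_\rho$, we obtain

$$\sum_an_a\log\partial_aP\ge\sum_\rho n_\rho\log(Nn_\rho).\tag{7}$$

Since $r_a=(\partial_aP/z_{\rho,\eta})^\eta$, the log-sum inequality gives

$$\sum_an_a\log r_a\ge\eta\sum_\rho n_\rho\log\frac{Nn_\rho}{z_{\rho,\eta}}\ge\eta k\log\frac N{Z_\eta}.$$

Finally,

$$N(x')\ge P(x'*y)\ge N\sum_\sigma\pi_\sigma\prod_ar_a^{\sigma_a(1-1/k)}\ge N\exp\Big(\frac{k-1}k\sum_an_a\log r_a\Big),$$

which proves (6).

*Step 3: conclusion.*

For $\eta\le\kappa$ we have $Z_\eta\le Z_\kappa\le N$. Combining (6) with the inequality $u^\gamma\ge1+\gamma(1-1/u)$, valid for $u,\gamma>0$, gives

$$N(x')-N(x)\ge(k-1)\,\eta\,\big(N(x)-Z_\eta(x)\big)\ge0.$$

So $N(x^t)$ increases to a finite limit $N_\infty$, and $N(x^t)-Z_\eta(x^t)\to0$. All these functions are continuous. Every limit point therefore satisfies $Z_\eta=Z_\kappa=N=N_\infty$.

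If $\eta<\kappa$, the first equality shows that the limit point is fixed. If $\eta=\kappa<2$, then $k\ge3$, and Step 1 shows the same. In both cases $P=N_\infty$ at the limit point. Hence $P(x^t)\to N_\infty$, while $P(x^t)\le N(x^t)\le N_\infty$ for every $t$. ∎

### Theorem 3, monotonicity

Let $\zeta=\eta_{m,T}$, and let $r_v$ be the ratio $p_v'/p_v$ at the sampled values. Define

$$\lambda_v=\Big(\prod_ur_u\Big)^{1-1/\zeta},$$

where $u$ ranges over the earlier nodes of the same agent. By perfect recall, $\lambda_v$ is a function of the parents of $v$.

The trainable ancestors of a cost $c$ form an initial segment of each agent. On an outcome of positive probability with $R_c>0$, all of their ratios are positive. Apply Lemma 1 to them, padding with ones:

$$J(p')-J(p)=\sum_c\mathbb E\Big[R_c\Big(\prod_{v\prec c}r_v-1\Big)\Big]\ge\sum_v\mathbb E\big[\lambda_v\,\hat Q_v\,\varphi_\zeta(r_v)\,;\ \hat Q_v>0\big].$$

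Conditionally on the parents of $v$, each term is nonnegative by (2). ∎

### Theorem 4(a) and (b)

Order the classes so that no node relies on a node of an earlier class. Install the tables $p'$ one class at a time. Let $\tilde p$ be the tables just before class $K$ is installed, and let $v\in K$.

Give each node $u$ of an earlier class a parent $\hat u$, which is a fair coin selecting $p_u$ or $p_u'$. Each coin is d-separated from the costs downstream of $v$, given $v$ and its parents. Hence the coins are jointly independent of $\hat Q_v$ under this conditioning.

It follows that $Q_v(s,a)$ is the same under $\tilde p$ and $p$ whenever $(s,a)$ has positive probability under $\tilde p$. Such a pair also has positive probability under $p$, because the update never enlarges a support. For the same reason, rows of probability zero under $\tilde p$ remain unreachable.

Installing $p'$ on $K$ thus gives the same distribution as updating $K$ alone, starting from $\tilde p$. By hypothesis this does not decrease $J$, which proves (a).

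For a class with a single node, the change in $J$ is $\mathbb E[\hat Q_v(r_v-1)]$. This is nonnegative by (2), since $r-1\ge\varphi_\eta(r)$. This proves (b). ∎

## B Counterexamples

### Theorem 1(b) and sharpness in Theorem 3

Suppose $(m-1)\eta(\eta^T-1)>1$. Put $\alpha=1/\eta$, $\beta=1-\alpha$ and $\varphi=\varphi_\eta$. Fix $\delta\in(0,1)$, and choose $C\ge2$ with $C^\beta\ge2(mT+\delta^{-\alpha})$. For small $\mu>0$, let

$$d_t=\mu^{\eta^t},\qquad h_t=C\mu^{-\eta^{t-1}/\beta}.$$

We label moves by positive numbers, which will turn out to be their update ratios. Each agent of $G_{m,T}$ has the following distinguished sequences of moves:

$$A=(\delta,1,\dots,1),\qquad D=(d_1,\dots,d_T),\qquad H_t=(d_1,\dots,d_{t-1},h_t,1,\dots,1)\quad(1\le t\le T).$$

Give weight 1 to the outcome in which all agents play $A$. For each $i$ and $t$, give weight $\mu$ to the outcome in which agent $i$ plays $H_t$ and all the others play $D$. Every other outcome has weight zero.

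For a given agent, let $W(s,a)$ be the total weight of the outcomes in which it has history $s$ and then plays $a$. We claim that

$$\sum_aW(s,a)\,\varphi(a)\ge0.\tag{8}$$

At $s=(d_1,\dots,d_{t-1})$, the contributions are as follows:

- The move $h_t$ contributes at least $\mu h_t^\beta/2=\frac12C^\beta\mu^{1-\eta^{t-1}}$.
- The move $d_t$ contributes at least $-mT\mu\,d_t^{-\alpha}=-mT\mu^{1-\eta^{t-1}}$.
- When $t=1$, the move $\delta$ contributes at least $-\delta^{-\alpha}$.

The choice of $C$ gives (8). At any other history, only the move 1 can have weight, and $\varphi(1)=0$.

At histories of positive weight, define

$$p(a\mid s)=\frac{W(s,a)\,a^{-\alpha}}{\sum_bW(s,b)\,b^\beta}.$$

By (8), these numbers sum to at most one. Give the remaining probability to an extra move $\bot$, and choose all other rows arbitrarily. Let the reward of an outcome of positive weight be its weight divided by its probability. All other rewards are zero.

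Then $\Pr(s)\,p(a\mid s)\,Q(s,a)=W(s,a)$. So $Q(s,a)$ is proportional to $a^\alpha$ within each row, and $Q(s,\bot)=0$. Since $\sum_ap(a\mid s)\,a=1$, the update multiplies the probability of move $a$ by exactly $a$.

The product of the entries of $H_t$ is $C\mu^{-\eta/(\eta-1)}$, and that of $D$ is $\mu^{\eta(\eta^T-1)/(\eta-1)}$. Therefore

$$J(p)=1+mT\mu,\qquad J(p')=\delta^m+mTC\,\mu^{\frac{(m-1)\eta(\eta^T-1)-1}{\eta-1}}.$$

The exponent of $\mu$ is positive, so $J(p')/J(p)\to\delta^m$ as $\mu\to0$. As $\delta$ was arbitrary, this completes Theorem 3. The case $m=k$, $T=1$ is Theorem 1(b). ∎

### Theorem 2(b)

*The case $k=2$, $\eta\ge2$.* Use two values, with reward $\epsilon$ when the nodes agree and 1 when they differ. Choose $\epsilon\in[0,1)$ so that $(2+\epsilon)/(1+2\epsilon)=4^{1/\eta}$. If both tables are $(2/3,1/3)$, the update turns both into $(1/3,2/3)$, and conversely.

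*The case $k\ge3$, $\eta>\kappa=k/(k-1)$.* We construct a table that rotates around $\mathbb Z_n$. For coefficients $\omega_a>0$, choose the reward on $G_k$ so that

$$J=\sum_{a,j\in\mathbb Z_n}\omega_a\sum_{l=1}^kp_l(j+a)\prod_{l'\ne l}p_{l'}(j).$$

When all tables equal $p$, every node has

$$Q(s)=\sum_a\omega_a\big[p(s-a)^{k-1}+(k-1)\,p(s+a)\,p(s)^{k-2}\big].\tag{9}$$

We will take $p(s)\propto\epsilon^{f(s)}$, with $f$ nonconstant, and arrange that

$$Q(s)\propto\epsilon^{h(s)},\qquad h(s)=\frac{f(s+1)-f(s)}{\eta}.$$

Then $p'(s)=p(s+1)$. The reward is invariant under rotation, so the orbit is periodic and not fixed.

Represent $\mathbb Z_n$ by $\{-1,0,\dots,n-2\}$, and put

$$\theta=\frac1{k-1}\le\frac12,\qquad u(s)=\frac{1-(-\theta)^s}{k}.$$

Then $u(-1)=1$, $u(0)=0$, and $\theta(1-\theta)\le u(s)\le\theta$ for $s\ge1$. Moreover,

$$u(s-1)+(k-1)u(s)=1\qquad(0\le s\le n-2).\tag{10}$$

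For all $a,s\in\mathbb Z_n$, we have

$$u(a)\le u(a+s)+(k-1)u(s).\tag{11}$$

This is immediate for $s=0$ and $s=-1$. For $s\ge1$ and $a=-1$, it follows from (10). In the remaining cases, $u(a)\le\theta\le1-\theta\le(k-1)u(s)$.

Set $f(-1)=1$, and

$$f(s)=u(s)+\Big(1-\frac1k\Big)\frac s{n-1}\qquad(0\le s\le n-2).$$

Then $f\ge u$ and $f(0)=0$. By (10), uniformly in $s$,

$$h(s)=\frac\kappa\eta\Big(\frac1k-u(s)\Big)+O(1/n).$$

This includes $s=n-2$, where $f(s)=1+O(1/n)$ and $u(s)=1/k+O(2^{-n})$.

We claim that, for large $n$,

$$h(s)-h(a)<(k-1)f(s-a)\qquad\text{if }s\ne a,$$

$$h(s)-h(a)<f(s+a)+(k-2)f(s)\qquad\text{if }(s,a)\ne(0,0).$$

Indeed, by (11) each right side is at least $u(a)-u(s)$. Each is also at least $\theta(1-\theta)$, which does not depend on $n$. The left side is $(\kappa/\eta)(u(a)-u(s))+O(1/n)$, and $\kappa/\eta<1$. The claim follows.

Fix such an $n$, and write $\omega_a=\epsilon^{h(a)}\xi_a$. By (9), it suffices to find a positive solution of $M\xi=\mathbf 1$, where

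$$M_{sa}=\epsilon^{h(a)-h(s)}\big[\epsilon^{(k-1)f(s-a)}+(k-1)\,\epsilon^{f(s+a)+(k-2)f(s)}\big].$$

By the claim, as $\epsilon\to0$ this matrix tends to the diagonal matrix with entry $k$ at $s=0$ and entries 1 elsewhere. For small $\epsilon$, the solution exists and is positive. ∎

### Theorem 4(c)

We show that the graph can simulate any model on $G_2$ with $J>0$, together with its updates. Theorems 1(b) and 2(b) then give the result.

The reliance relation has a cycle, while the graph has none. So some $v$ relies on a node $u$ that is not a descendant of $v$. Let $F$ consist of $v$ and its parents. Take a path from $\hat u$ to a cost $c\succ v$ that is active given $F$.

This path avoids $v$. As a non-collider, $v$ would block it, and if $v$ were a collider, its neighbors on the path would block it. Hence every collider is an ancestor of $v$. Extend the $i$-th collider along a directed path toward $v$, stopping at the first node $z_i$ in $F$. This node is a parent of $v$.

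Suppose there are $n\ge0$ colliders. Let $f_i$ be the fork that follows the $i$-th collider, and put $f_0=u$. We obtain directed paths

$$f_{i-1}\rightsquigarrow z_i,\qquad f_i\rightsquigarrow z_i\quad(1\le i\le n),\qquad f_n\rightsquigarrow c.$$

They meet $F$ only at the endpoints $z_i$. They may intersect one another, and $u=z_1$ is allowed. The nodes $f_i$ are distinct, and none is a descendant of $v$. Fix also a directed path from $v$ to $c$.

Take a model on $G_2$ with tables $p_1,p_2$ and reward $R$, and identify its values with elements of a finite cyclic group. Make the following independent draws:

- The node $u$ draws $b_0\sim p_1$.
- Each $f_i$ with $i\ge1$ draws a uniform $b_i$.
- The node $v$ draws $a\sim p_2$.

Copy each $b_i$ along the paths that start at $f_i$. A node that lies on several paths holds a tuple. The exception is that $z_i$ retains only the difference $b_{i-1}-b_i$, or a tuple of such differences if it serves for several $i$.

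The node $v$ adds these differences and sends $(a,\,b_0-b_n)$ along its path to $c$. The cost also receives $b_n$, so it can recover $b_0$ and pay $R(b_0,a)$. All other nodes are constant, and all other rewards are zero. Given its parents, the value of each node that makes a draw is in bijection with that draw.

We now compute the update.

- The parents of $v$ reveal only the differences, which are jointly independent of $b_0$. So $Q_v=\sum_bp_1(b)R(b,a)$ in every reachable row.
- The draw $a$ is independent of $u$ and its parents. So $Q_u=\sum_ap_2(a)R(b_0,a)$ in every reachable row.
- If $f_i$ is trainable, with $i\ge1$, then $b_i$ is independent of the reward and the parents of $f_i$ taken together. Its rows therefore do not change.
- All other trainable nodes have deterministic rows, which do not change.

The updated model has the same form, with $(p_1,p_2)$ replaced by its update on $G_2$. ∎

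## C Examples

**Cooperative Markov games.** Suppose $m\ge2$ agents observe a common state and act simultaneously, with a separate table for each time step. The current state blocks every path from an earlier action to a current or future reward. Each class therefore lies within one time step. By Theorems 1 and 4, the monotonicity threshold is $\eta_m$ at every horizon, and it is already sharp at horizon one. With a single agent, the graph is an MDP and every exponent is monotone.

**Decentralized POMDPs.** Suppose instead that each agent sees only its own past observations and actions, over a horizon $T$. Theorem 3 gives the sharp threshold $\eta_{m,T}$. For two agents and $T=3$, it is $1.2207\ldots$, whereas counting ancestors gives only $\eta_6=1.1708\ldots$.

**Quadratic forms.** Let $A$ be symmetric and nonnegative, and consider the replicator update $x_a'\propto x_a(Ax)_a^\eta$. The mean fitness $x^\top Ax$ is nondecreasing for every $\eta\le(1+\sqrt5)/2$, which extends the classical case $\eta=1$ [7, 8]. For every $\eta<2$, the largest eigenvalue of the matrix $(\sqrt{x_a}\,A_{ab}\sqrt{x_b})$ is nondecreasing, and the mean fitness converges to the same limit.
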